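\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Lc}{\mathcal L_c}
\newcommand{\Be}{\mathcal B_\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sr}[2]{\lceil #1\rfloor^{1/#2}}

\title{\LARGE\bf Saddle Points Can Attract Open Sets in Obstacle Avoidance for Second Degree Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the sampled oscillating feedback of Grushkovskaya and Zuyev, which steers a second degree nonholonomic system to the critical set of a potential without collisions. We show that this conclusion cannot be strengthened to convergence to the target from almost every state, even for Koditschek--Rimon navigation functions. For a rigid body with two oscillators, any nondegenerate saddle whose smallest Hessian eigenvalue is simple attracts an open set for all small sampling periods $\varepsilon$, after a suitable rigid motion of the environment. For general systems satisfying the remainder estimate on which the design is based, a nondegenerate critical point of index $k\ge1$ attracts a volume $O(\varepsilon^{k/2})$ within any compact sublevel set whose other critical points lie strictly lower. This exponent is optimal for every $k$. For analytic data and small $\varepsilon$, such a point attracts a positive volume only if a stable eigenvector has zero component along one of the chosen Lie brackets. That alignment is not generic, but it is automatic for a rolling disc with a separable potential, where suitable frequencies produce traps for an open set of planar potentials.
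\end{abstract}

\section{Introduction}
Navigation functions reduce motion planning among obstacles to gradient descent~\cite{Kod90}. The topology of the free space forces such a function to have saddle points. They are regarded as harmless, because the gradient flow reaches them only from a set of measure zero. The same holds for gradient descent with a small constant step~\cite{Lee16}.

A nonholonomic system cannot follow the gradient directly. Grushkovskaya and Zuyev~\cite{GZ18}, continuing~\cite{ZG17}, imitate one gradient step per sampling period by explicit oscillating inputs. The amplitudes are square and cube roots of the coordinates of the gradient in a frame of Lie brackets. Their theorem states that the closed-loop system avoids the obstacles and approaches the critical set of the potential. The design was later extended to time-varying potentials~\cite{GZ23} and, for stabilization, to brackets of any length~\cite{GZ24,GHZ26}.

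These works do not settle whether the saddles remain harmless. For controls that use first-order brackets only, Theorem~1 in the arXiv version of~\cite{GZ23} asserts that the potential tends to a locally minimal value from every noncritical initial state. We will see that this can fail on an open set. For a single integrator driven by extremum seeking, practical convergence from almost all initial states was proved in~\cite{Durr13}. In optimization, gradient descent is known to reach a saddle from a set of positive measure at certain exceptional step sizes~\cite{SM19}. We know of no earlier example of this kind for the controllers above, and of no estimate of the set that their saddles attract.

We obtain three results. First, for a system simulated in~\cite{GZ18}, saddles of standard navigation functions can attract open sets, for all admissible frequencies and all small sampling periods. Second, we find the sharp worst-case order of the volume attracted by the highest critical point of a sublevel set, when that point is nondegenerate. Third, for analytic data we give a generic condition on the Hessians under which convergence to the target does hold almost everywhere in a given sublevel set. The results are stated in Section~2. Section~3 treats sphere worlds, the rolling disc, and variants of the controller. The proofs of the statements of Section~2 are collected in the Appendix.

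\subsection{Problem statement \& Main idea}
We study the system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D\subset\R^n,\quad m<n,
\end{equation}
in a compact free space $D$ with connected interior. The fields $f_i$ and the potential $P$ are of class $C^\infty$ on ${\rm int}\,D$. Throughout, $c$ is a noncritical value of $P$ for which
$$
\Lc=\{x\in{\rm int}\,D:P(x)\le c\}
$$
is compact. A \emph{navigation function} is a Morse function $P:D\to[0,1]$ with $P^{-1}(1)=\partial D$ whose only local minimum is the target $x^*$. For such a function, every noncritical $c<1$ is allowed.

Our question is the following: \emph{for a fixed small sampling period $\varepsilon$ and a saddle $q$ of $P$, how large can the closed-loop basin}
$$
\Be(q)=\{x(0)\in\Lc:\ x(t)\to q\text{ as }t\to+\infty\}
$$
\emph{be?}

\emph{The main idea} is visible in the planar map
$$
s^+=(1-h)s,\qquad y^+=(1+h)y-hs\,(hy)^{1/3},
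$$
where $h$ is proportional to $\varepsilon$. The last term models the interaction of a constant input with an oscillating one. It is of higher order at the origin, so it changes neither the linearization nor the decay of the potential. However, it dominates $hy$ in the cusp $|y|\ll h^{1/2}s^{3/2}$, and there it turns repulsion into attraction. The cube root acts as an unintended feedback of infinite gain. As in high-gain control of minimum phase systems~\cite{Isi95}, one such scalar feedback can stabilize several unstable directions.

\subsection{Preliminaries}
\paragraph{Notations and definitions}
We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $\vol$ for Lebesgue measure, $[f,g]=Dg\,f-Df\,g$, and $\sr{z}{r}={\rm sign}(z)|z|^{1/r}$. Cube roots are real. Integrals without limits are taken over $\tau\in[0,1]$. The letter $C$ denotes positive constants independent of $\varepsilon$ and of the state.

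At a critical point $q$, the Hessian of $P$ is denoted by $H$, and the \emph{index} $k$ is the number of its negative eigenvalues. A \emph{saddle} is a nondegenerate critical point with $1\le k\le n-1$. Eigenvectors of $H$ with positive eigenvalues are called \emph{stable}. Solutions are understood in the sampled sense of~\cite{Clar97,GZ18}.

\begin{definition}
A $\pi_\varepsilon$-solution of~\eqref{sys} with a feedback $u(t,x)$ is a continuous curve that solves~\eqref{sys} with the input $u(t,x(j\varepsilon))$ on each interval $[j\varepsilon,(j+1)\varepsilon)$, $j=0,1,\dots$. We put $x^j=x(j\varepsilon)$.
\end{definition}

\section{Main results}
We first recall the controller of~\cite{GZ18}. Index sets $S_d\subseteq\{1,\dots,m\}^d$, $d=1,2,3$, are chosen so that the columns
$$
f_i\ \ (i\in S_1),\qquad [f_{j_1},f_{j_2}]\ \ (J=(j_1,j_2)\in S_2),\qquad [[f_{\ell_1},f_{\ell_2}],f_{\ell_3}]\ \ (\ell\in S_3)
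$$
form a nonsingular $n\times n$ matrix $\mathcal F(x)$ on ${\rm int}\,D$. For a gain $\gamma>0$, put
$$
h=\gamma\varepsilon,\qquad a(x)=-\mathcal F^{-1}(x)\nabla P(x).
$$
At time $t=(j+\tau)\varepsilon$, $0\le\tau<1$, the input is given in terms of $A=ha(x^j)$ by
\begin{equation}\label{cont}
\begin{aligned}
\varepsilon u={}&\sum_{i\in S_1}A_ie_i+\sum_{\ell\in S_3}A_\ell^{1/3}\psi^\ell(\tau)\\
&+\sum_{J\in S_2}2\sqrt{\pi K_J}\Big(\sr{A_J}{2}e_{j_1}\cos2\pi K_J\tau+|A_J|^{1/2}e_{j_2}\sin2\pi K_J\tau\Big).
\end{aligned}
\end{equation}
Here the $K_J$ are positive integers. The profiles used in~\cite{GZ18} are
\begin{equation}\label{psi}
\psi^\ell=\Lambda\big(e_{\ell_1}\cos2\pi K_1\tau+e_{\ell_2}\sin2\pi K_2\tau+e_{\ell_3}\cos2\pi K_1\tau\,\sin2\pi K_2\tau\big),
\end{equation}
where $\Lambda^3=16\pi^2(K_2^2-K_1^2)$ and the nonzero integers $K_1,K_2$ depend on $\ell$. Unless~\eqref{psi} is specified, the $\psi^\ell:[0,1]\to\R^m$ may be any continuous functions.

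Let $E(x,A)$ be the state reached from $x$ after one period of~\eqref{cont}. Then $x^{j+1}=\Phi_h(x^j)$, where
$$
\Phi_h(x)=E(x,ha(x))=:x-h\nabla P(x)+R_h(x).
$$

\begin{assumption}\label{as}
For each $x\in{\rm int}\,D$, $\;E(x,A)=x+\mathcal F(x)A+O(|A|^{4/3})$ as $A\to0$.
\end{assumption}

This is the estimate in Step~2 of the proof of~\cite[Theorem~1]{GZ18}, which the non-resonance conditions are meant to secure. We verify it directly whenever we use specific frequencies. It suffices to do so with $A_i=0$ for $i\in S_1$, since these components contribute $\sum_{i\in S_1}A_if_i(x)+O(|A|^{4/3})$.

The first theorem concerns the rigid body with two oscillators~\cite{YKD}, with the index sets used in~\cite{GZ18}:
\begin{equation}\label{body}
\begin{gathered}
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1^2u_2-x_2^2u_1,\\
S_1=\{1,2\},\quad S_2=\emptyset,\quad S_3=\{(1,2,1)\}.
\end{gathered}
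\end{equation}

\begin{theorem}\label{t1}
Let $D\subset\R^3$, and let $q\in\Lc$ be a saddle of $P$ at which the smallest eigenvalue of $H$ is simple. After a suitable rigid motion of $D$, $P$ and $q$, the following holds for system~\eqref{body} with the controls~\eqref{cont}--\eqref{psi}. For every $\gamma>0$ and all frequencies with $|K_1/K_2|\notin\{\frac12,1,2\}$, Assumption~\ref{as} is satisfied, and $\Be(q)$ contains a nonempty open set for all sufficiently small $\varepsilon$.

Suppose in addition that the largest eigenvalue has an eigenvector $v$ such that $\nabla P(q+sv)$ is parallel to $v$ for small $|s|$. Then the motion can be chosen so that $\vol\Be(q)\ge C^{-1}\varepsilon$.
\end{theorem}

The restriction on the frequencies is that of~\cite[Remark~1]{GZ18}. The next two theorems apply to general systems. They show how large a trap can be and where it can occur.

\begin{theorem}\label{t2}
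Let Assumption~\ref{as} hold. Let $q\in\Lc$ be a nondegenerate critical point of index $k\ge1$, and let it be the only critical point in $\{x\in\Lc:P(x)\ge P(q)\}$. Then, for all sufficiently small $\varepsilon$,
$$
\vol\Be(q)\le C\varepsilon^{k/2}.
$$
For every $k\ge1$, there are a polynomial system with the controls~\eqref{cont}--\eqref{psi} and a smooth potential that satisfy these hypotheses and have $\vol\Be(q)\ge C^{-1}\varepsilon^{k/2}$ for all sufficiently small $\varepsilon$.
\end{theorem}

\begin{theorem}\label{t3}
Let Assumption~\ref{as} hold, let $f_i$ and $P$ be real analytic, and let $q\in\Lc$ be a nondegenerate critical point of index $k\ge1$. Suppose that
\begin{equation}\label{gen}
\big(\mathcal F^{-1}(q)v\big)_I\ne0\quad\text{for all }I\in S_2\cup S_3\text{ and all stable eigenvectors }v.
\end{equation}
Then $\vol\Be(q)=0$ for all sufficiently small $\varepsilon$. In particular, if $P$ is a navigation function and~\eqref{gen} holds at every saddle in $\Lc$, then for each sufficiently small $\varepsilon$ we have $x(t)\to x^*$ for almost every $x(0)\in\Lc$.
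\end{theorem}

\begin{remark}
By the Hautus test, \eqref{gen} holds if each relevant row of $\mathcal F^{-1}(q)$ forms an observable pair with $H$. It therefore holds for all symmetric $H$ outside a proper algebraic set. This explains the special placement in Theorem~\ref{t1}. For the separable potentials of the rolling disc in Section~3, condition~\eqref{gen} always fails.
\end{remark}

All our traps come from one criterion. Let $q\in\Lc$ be a critical point and let $Hv=\lambda v$, $\lambda>0$, $|v|=1$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. Let $w$ be a component of $a$ such that $g=\nabla w(q)$ is orthogonal to $v$. For an integer $p\ge1$ and $r\in\{2,3\}$, put
$$
\sigma=\frac{pr}{r-1},\qquad\rho=\rho(s)=h^{\sigma-1}s^\sigma,\qquad\text{so that}\quad h\rho=(hs)^\sigma.
$$
We call $v$ \emph{straight} if $\Pi\nabla P(q+sv)=0$ and $w(q+sv)=0$ for small $|s|$. For a small $\delta>0$, we set $s_0=\delta$ if $v$ is straight. Otherwise we require $\sigma=3/2$ and set $s_0=\delta h$. Consider the cusp
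$$
\mathcal C=\{x=q+sv+y:\ 0<s<s_0,\ y\perp v,\ |y|<\rho(s)\}.
$$
On $\mathcal C$, the symbol $o(\cdot)$ refers to the limit $(\delta,h)\to0$ and is uniform in $x$. Taylor's formula gives
\begin{equation}\label{tay}
v\cdot\nabla P=\lambda s+o(s),\qquad\Pi\nabla P=Hy+o(\rho),\qquad w=g\cdot y+o(\rho).
\end{equation}
Indeed, the last two errors are $O(s\rho)$ if $v$ is straight. Otherwise they are $O(s^2)$, and $s^2\le\sqrt\delta\,\rho$.

\begin{lemma}\label{trap}
Let Assumption~\ref{as} hold. Suppose that there is a constant vector $b$ with $g\cdot b<0$ such that
\begin{equation}\label{exp}
R_h(x)=(hs)^p\sr{hw(x)}{r}\,b+o(h\rho)\quad\text{on }\mathcal C.
\end{equation}
Suppose also that all eigenvalues of the operator
$$
\mathcal Zy=Hy-\frac{g\cdot Hy}{g\cdot b}\,\Pi b\qquad\text{on }\ \Sigma=\{v,g\}^\perp
$$
have real parts greater than $\sigma\lambda$. Then there is a $\delta>0$ such that $\Be(q)$ contains a nonempty open subset of $\mathcal C$ for all sufficiently small $\varepsilon$. If $v$ is straight, then $\vol\Be(q)\ge C^{-1}\varepsilon^{(\sigma-1)(n-1)}$.
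\end{lemma}

\section{Examples}
Put $\phi_K(\tau)=(1-\cos2\pi K\tau)/(2\pi K)$. For nonzero integers $K$,
\begin{equation}\label{ints}
\begin{gathered}
\int\tau\cos2\pi K\tau=0,\qquad\int\tau^2\cos2\pi K\tau=\frac1{2\pi^2K^2},\\
\int\phi_K\cos2\pi K\tau=-\frac1{4\pi K}.
\end{gathered}
\end{equation}
To prescribe a nonsingular Hessian, we use the potential
\begin{equation}\label{quad}
P(x)=\tfrac12(x-q)\cdot H(x-q)+\chi(|x-q|^2),
\end{equation}
where $\chi$ is smooth and convex, $\chi=0$ on $[0,1]$, and $\chi(z)/z\to\infty$. Its sublevel sets are compact. At a critical point $x\ne q$, with $z=|x-q|^2$, we have $\chi'(z)>0$ and $P=\chi(z)-z\chi'(z)<0=P(q)$. For this potential we take $c=1$ and let $D$ be a large ball.

\paragraph{Rigid body in a sphere world}
Let $D\subset\R^3$ be a ball $\{\beta_0\ge0\}$ with $N\ge1$ balls $\{\beta_j<0\}$ removed, whose closures are disjoint and lie in its interior. Here $\beta_0=r_0^2-|x-o_0|^2$ and $\beta_j=|x-o_j|^2-r_j^2$. Koditschek and Rimon~\cite{Kod90} proved that
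\begin{equation}\label{KR}
P(x)=\frac{|x-x^*|^2}{\big(|x-x^*|^{2\kappa}+\prod_{j=0}^N\beta_j(x)\big)^{1/\kappa}}
\end{equation}
is a navigation function for all large integers $\kappa$. It has a saddle of index~$2$ by the Morse inequalities.

\emph{If $\kappa>N+1$ and the affine hull of $x^*,o_0,\dots,o_N$ is a plane, then Theorem~\ref{t1} applies to every saddle of~\eqref{KR}.} For one obstacle, the geometric condition only says that the three points are not collinear.

To prove this, write $P=(1+e^{-Q})^{-1/\kappa}$, where $Q=\kappa\ln|x-x^*|^2-\sum_j\ln\beta_j$. At a saddle $q$, put $z_j=\nabla\beta_j/\beta_j$ and $z_*=2(q-x^*)/|q-x^*|^2$. Then $\kappa z_*=\sum_jz_j$, and the Hessian of $Q$ is $\zeta I+T$, where
$$
\zeta=\frac{2\kappa}{|q-x^*|^2}+\frac2{\beta_0}-\sum_{j\ge1}\frac2{\beta_j},\qquad T=\sum_jz_jz_j^T-\frac1\kappa\Big(\sum_jz_j\Big)\Big(\sum_jz_j\Big)^T.
$$
By the Cauchy--Schwarz inequality, $T$ is positive semidefinite with range ${\rm span}\{z_j\}$. Since $q$ is a saddle, $\zeta<0$. The component of $\nabla Q(q)$ normal to the plane equals $\zeta$ times the signed distance from $q$ to the plane, so $q$ lies in the plane. The span of the $z_j$ contains $q-x^*$ and all $q-o_j$, and so it has dimension two. Hence $\zeta$ is the smallest eigenvalue, and it is simple. A rigid motion preserves the form~\eqref{KR}, so the trap occurs for a Koditschek--Rimon function.

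We can also find the exact order of the whole set of failures in one case. Let $P_0$ be the function~\eqref{KR} for the shell $1\le|x|\le3$, with $x^*=2e_1$ and $\kappa=2$. At a critical point other than $x^*$, the vector $x-x^*$ is parallel to $x$. Hence $x=ze_1$, where
$$
2z^3-5z^2-10z+9=0.
$$
The roots are simple and lie in $(-3,-1)$, $(-1,1)$ and $(3,\infty)$. Only the first belongs to the shell. It is a nondegenerate minimum along the axis, and the transversal eigenvalue of the Hessian of $Q$ is $\zeta=8/(z(z-2)^2)<0$.

Thus $P(x)=P_0(x_1,x_2,2x_3)$ is a navigation function whose critical points are $x^*$ and one saddle $q$ of index~$2$. It satisfies both hypotheses of Theorem~\ref{t1}. Let $P(q)<c<1$. By Theorems~\ref{t1} and~\ref{t2}, \emph{after the rigid motion, the states in $\Lc$ that miss the target have volume between $C^{-1}\varepsilon$ and $C\varepsilon$.}

\paragraph{Disc rolling among planar obstacles}
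The second system of~\cite{GZ18} is
$$
\dot x_1=u_1\cos x_3,\quad\dot x_2=u_1\sin x_3,\quad\dot x_3=u_2,\quad\dot x_4=u_1,
$$
with $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, $S_3=\{(1,2,2)\}$. We use~\eqref{psi}, write $K$ for the frequency of $S_2$, and assume
$$
K_1>K_2\ge1,\qquad K_1\ne2K_2,\qquad K>2(K_1+K_2).
$$
One choice is $(K_1,K_2,K)=(7,3,21)$. The simulation in~\cite{GZ18} has $K_1<K_2$ and is not covered. Let
$$
P(x)=V(x_1,x_2)+\tfrac12\lambda x_3^2+\tfrac12\nu x_4^2,\qquad\lambda>0,
$$
where $V$ is a smooth planar potential, for instance a sum of attractive and repulsive terms as in~\cite{Kha86}.

\emph{If a saddle $(q_1,q_2)$ of $V$ has second derivatives $V_{ij}$ with}
\begin{equation}\label{open}
V_{11}<0,\qquad V_{22}-V_{12}^2/V_{11}>3\lambda,\qquad\nu>3\lambda,
\end{equation}
\emph{and $q=(q_1,q_2,0,0)\in\Lc$, then $q$ attracts an open set for all small $\varepsilon$.} These conditions persist under $C^2$-small perturbations of $V$. At any saddle with $V_{11}<0$, they hold for all small $\lambda$.

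For the proof, put $e=(\cos x_3,\sin x_3)$ and $e^\perp=(-\sin x_3,\cos x_3)$, and number the components of $A$ from $1$ to $4$. Then
$$
\begin{gathered}
\mathcal FA=\big((A_1-A_4)e-A_3e^\perp,\ A_2,\ A_1\big),\\
a=\big(-\nu x_4,\ -\lambda x_3,\ e^\perp\cdot\nabla V,\ e\cdot\nabla V-\nu x_4\big).
\end{gathered}
$$
Let $B_2=2\sqrt{\pi K|A_3|}$, $\tilde B_2=B_2\,{\rm sign}\,A_3$ and $B_3=\Lambda A_4^{1/3}$. Within a period,
$$
\varepsilon u_1=A_1+\tilde B_2\cos2\pi K\tau+B_3\cos2\pi K_1\tau,
$$
and the heading changes by
$$
\theta(\tau)=A_2\tau+B_2\phi_K+B_3\Theta,\qquad\Theta=\phi_{K_2}+\tfrac12(\phi_{K_2+K_1}+\phi_{K_2-K_1}).
$$
The increments of $x_3$ and $x_4$ are exactly $A_2$ and $A_1$. The planar increment is $\int\varepsilon u_1\big((1-\theta^2/2)e+\theta e^\perp+O(|\theta|^3)\big)$. Our conditions on the frequencies give
$$
\int\Theta\cos2\pi K_1\tau=0,\qquad\int\Theta^2\cos2\pi K_1\tau=2/\Lambda^3.
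$$
They also make $\cos2\pi K\tau$ orthogonal to $\Theta$ and $\Theta^2$, and $\phi_K$ orthogonal to $\cos2\pi K_1\tau$ and $\Theta\cos2\pi K_1\tau$. We use these facts, \eqref{ints}, and the identity $\int\tau f=\frac12\int f$ for $f(1-\tau)=f(\tau)$. For $A_2=O(\eta)$ and $A_1,A_3,A_4=O(\eta^3)$, the planar increment becomes
$$
\Big(A_1-A_4-\frac{B_3A_2^2}{4\pi^2K_1^2}\Big)e-A_3e^\perp+O(\eta^4+B_2A_2^2).
$$
With $\eta=|A|^{1/3}$, this proves Assumption~\ref{as}.

Now take $v=e_3$, $w=a_4$, $p=2$ and $r=3$, so that $v$ is straight and $\sigma=3$. On the cusp, the same formula applies with $\eta=hs$. It gives~\eqref{exp} with
$$
b=-\frac{\Lambda\lambda^2}{4\pi^2K_1^2}\,e_1,\qquad g=(V_{11},V_{12},0,-\nu).
$$
Since $\Lambda<0$, we have $g\cdot b<0$. In the coordinates $(y_2,y_4)$ on $\Sigma$, the operator $\mathcal Z$ is triangular with diagonal entries $V_{22}-V_{12}^2/V_{11}$ and $\nu$. By~\eqref{open}, Lemma~\ref{trap} applies.

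\paragraph{Other profiles}
The phenomenon does not depend on the particular functions~\eqref{psi}. Consider
$$
\dot x_i=u_i\ \ (i=1,2,3),\qquad\dot x_4=(x_1^2+\sin x_3)u_2,
$$
with $S_1=\{1,2,3\}$, $S_2=\emptyset$, $S_3=\{(1,2,1)\}$. The last column of $\mathcal F$ is $-2e_4$.

\emph{For every continuous profile $\psi=(\psi_1,\psi_2,0)$ satisfying Assumption~\ref{as}, some potential~\eqref{quad} has a saddle that attracts an open set for all small $\varepsilon$.}

Indeed, Assumption~\ref{as} forces $\int\psi=0$ and $\psi_2\not\equiv0$. By the Weierstrass theorem, there is a least $p\ge1$ with $m_p=\int\tau^p\psi_2\ne0$. Take $q=q_3e_3$, $H=\diag(2p,2p,1,-1)$, $v=e_3$, $r=3$, and
$$
w=a_4=-\tfrac12x_4-px_2(x_1^2+\sin x_3).
$$
Then $v$ is straight. On the cusp, $A_3=-hs$ and $A_1,A_2,A_4=O(h\rho)$.

When $A_1=A_2=A_3=0$, the increment of $x_4$ is a cubic polynomial in $A_4^{1/3}$, so it equals $-2A_4$ by Assumption~\ref{as}. On the cusp, it is therefore
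$$
(x_1^2+\sin x_3)A_2-2A_4+A_4^{1/3}\int\sin(x_3-hs\tau)\,\psi_2(\tau)+o(h\rho).
$$
This gives~\eqref{exp} with $b=b_4e_4$, where $b_4=(-1)^pm_p\sin^{(p)}(q_3)/p!$. Choose $q_3$ so that $b_4>0$. Then $g\cdot b<0$ and $\mathcal Z=2pI$. Since $2p>\sigma=3p/2$, Lemma~\ref{trap} applies.

\paragraph{First-order brackets}
Finally, let
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=e^{x_2}u_1,
$$
with $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, $S_3=\emptyset$ and any frequency $K\ge1$. Then~\eqref{cont} is the controller of~\cite{GZ23}. With $B_2$ and $\tilde B_2$ as above, the increment of $x_3$ is
$$
e^{x_2}\int(A_1+\tilde B_2\cos2\pi K\tau)\exp(A_2\tau+B_2\phi_K).
$$
Since $[f_1,f_2]=-e^{x_2}e_3$, formulas~\eqref{ints} give Assumption~\ref{as}.

Take~\eqref{quad} with $q=0$ and $H=\diag(5,1,-1)$. Let $v=e_2$, $w=a_3=-5x_1-x_3e^{-x_2}$ and $p=r=2$. Then $v$ is straight and $\sigma=4$. On the cusp, the increment equals
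$$
e^{x_2}\Big(A_1-A_3+\frac{\tilde B_2(hs)^2}{4\pi^2K^2}\Big)+O\big((hs)^5\big).
$$
So~\eqref{exp} holds with $b$ a positive multiple of $e_3$. Moreover, $g=-(5,0,1)$ and $\mathcal Z=5>\sigma$. By Lemma~\ref{trap}, for every small $\varepsilon$ we have $P(x(t))\to0$ on an open set of initial states. All locally minimal values of $P$ are negative. Hence the assertion from~\cite{GZ23} quoted in the Introduction cannot be restored by removing a null set of initial states.

\section{Conclusions}
For a fixed sampling period, the critical set in the theorem of~\cite{GZ18} cannot in general be replaced by the target, even up to a null set of initial states. Under Assumption~\ref{as}, this replacement is valid on compact sublevel sets for small periods, analytic systems, and analytic navigation functions satisfying~\eqref{gen}. Without~\eqref{gen}, a nondegenerate highest critical point of index $k$ attracts at most a volume of order $\varepsilon^{k/2}$, and this order is attained. We have not estimated the volume that reaches a saddle after passing close to higher critical points. That question remains open.

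\section*{APPENDIX}
We begin with the regularity of the remainder.

\begin{lemma}\label{rem}
Under Assumption~\ref{as}, for small $h$ and all $x,x'\in\Lc$:
\begin{itemize}
\item[(a)] $|R_h(x)|\le C(h|\nabla P(x)|)^{4/3}$;
\item[(b)] $|R_h(x)-R_h(x')|\le Ch^{4/3}|x-x'|^{1/3}$;
\item[(c)] if $|a_I(x)|\ge\vartheta|a(x)|>0$ for all $I\in S_2\cup S_3$, then $|DR_h(x)|\le C\vartheta^{-1}h^{4/3}$.
\end{itemize}
\end{lemma}

\emph{Proof.} The input~\eqref{cont} is a linear combination of fixed functions of $\tau$. Its amplitudes $\xi_i(A)$ are of the forms $A_I$, $|A_I|^{1/2}$, $\sr{A_I}{2}$ and $A_I^{1/3}$. They are positively homogeneous of degrees $d_i\in\{1,\frac12,\frac13\}$. The end point is a smooth function of $(x,\xi)$, so
$$
E=\sum_{|\alpha|\le3}g_\alpha(x)\xi^\alpha+\sum_{|\alpha|=4}g_\alpha(x,\xi)\xi^\alpha
$$
with smooth $g_\alpha$. The monomial $\xi^\alpha$ has degree $\alpha\cdot d$ in $A$. By Assumption~\ref{as}, the sum of the terms of degree less than $4/3$ differs from $x+\mathcal F(x)A$ by $O(|A|^{4/3})$. By homogeneity, the difference is zero. Hence $R_h$ is a finite sum of terms
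\begin{equation}\label{mon}
h^{\alpha\cdot d}\,g_\alpha\big(x,\xi(ha(x))\big)\,\xi(a(x))^\alpha,\qquad\alpha\cdot d\ge4/3.
\end{equation}
Now (a) follows from $|\xi_i(a)|\le|a|^{d_i}$. Part (b) holds because each $\xi_i\circ a$ is bounded and $\frac13$-H\"older on $\Lc$. Under the hypothesis of (c), $|D(\xi_i\circ a)|\le C\vartheta^{-1}|a|^{d_i-1}$, and differentiating~\eqref{mon} gives (c). \hfill$\square$

\medskip
As in~\cite{GZ18}, part (a) and Taylor's formula imply that, on $\Lc$ and for small $h$,
\begin{equation}\label{desc}
|\Phi_h(x)-x|\le2h|\nabla P(x)|,\qquad P(\Phi_h(x))\le P(x)-\tfrac h2|\nabla P(x)|^2.
\end{equation}
So $\Phi_h(\Lc)\subset\Lc$ and $\nabla P(x^j)\to0$. During the $j$th period, $|x(t)-x^j|\le C(h|\nabla P(x^j)|)^{1/3}$. Thus the motion stays in ${\rm int}\,D$, and $x(t)\to q$ if and only if $x^j\to q$. If $\Lc$ contains finitely many critical points, every orbit converges to one of them, because its steps tend to zero.

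\medskip
\emph{Proof of Lemma~\ref{trap}.}

\emph{Step 1.} We rescale the cusp by $Y=y/\rho(s)$ and mark images under $\Phi_h$ by a plus sign. Since $(hs)^p=(h\rho)^{1-1/r}$, formulas~\eqref{tay} and~\eqref{exp} give
$$
R_h=h\rho\big(\sr{g\cdot Y}{r}b+o(1)\big).
$$
As $\rho=o(s)$, we get $s^+=s(1-\lambda h+o(h))$, and hence $\rho(s^+)=\rho(s)(1-\sigma\lambda h+o(h))$. Therefore
\begin{equation}\label{euler}
Y^+=Y+h\big(G(Y)+o(1)\big),\qquad G(Y)=\sigma\lambda Y-HY+\sr{g\cdot Y}{r}\,\Pi b.
\end{equation}

\emph{Step 2.} We construct a Lyapunov function for $G$. Write $Y=Z+W\,\Pi b/(g\cdot b)$, with $W=g\cdot Y$ and $Z\in\Sigma$. The $Z$- and $W$-components of $G$ are
$$
(\sigma\lambda-\mathcal Z)Z+O(|W|),\qquad(g\cdot b)\sr{W}{r}+O(|Z|+|W|).
$$
The operator $\sigma\lambda-\mathcal Z$ is Hurwitz. So there is a positive definite quadratic form $\mathcal V_0(Z)$ whose derivative along it is $-|Z|^2$. For $\mathcal V=\mathcal V_0(Z)+W^2$, Young's inequality gives
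$$
\nabla\mathcal V\cdot G\le-\tfrac12|Z|^2+CW^2-2|g\cdot b|\,|W|^{1+1/r}.
$$
This is negative for small $Y\ne0$. Fix $\varpi>0$ such that $0<\mathcal V(Y)\le\varpi$ implies $|Y|<1$ and $\nabla\mathcal V\cdot G<0$.

\emph{Step 3.} Let $\delta$ and $h$ be small. On the compact shell $\varpi/2\le\mathcal V\le\varpi$, formula~\eqref{euler} gives $\mathcal V(Y^+)<\mathcal V(Y)$. If $\mathcal V(Y)\le\varpi/2$, then $\mathcal V(Y^+)\le\varpi/2+Ch<\varpi$. Also $0<s^+\le(1-\lambda h/2)s$. Hence the open set
$$
\{q+sv+y:\ 0<s<s_0,\ \mathcal V(y/\rho(s))<\varpi\}
$$
is forward invariant, and all its orbits converge to $q$. Its volume is a constant times $\int_0^{s_0}\rho(s)^{n-1}ds$. For $s_0=\delta$, this is the stated bound. \hfill$\square$

\medskip
When only one bracket is used, the vector $b$ has a simple form.

\begin{lemma}\label{corank}
Let $S_1=\{1,\dots,m\}$, $S_2=\emptyset$, $S_3=\{\ell\}$, and let Assumption~\ref{as} hold. Let $v=\sum_iv_if_i(q)$ be a unit stable eigenvector with eigenvalue $\lambda$, and let $\omega^T$ be the last row of $\mathcal F^{-1}(q)$. For $w=a_\ell$ we have $g=-H\omega\perp v$, and~\eqref{exp} holds with $p=1$, $r=3$ and
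$$
b=\lambda\Big[\sum_iv_if_i,\ \sum_i\bar\Psi_if_i\Big](q),\qquad\text{where }\ \Psi(\tau)=\int_0^\tau\psi^\ell,\quad\bar\Psi=\int\Psi.
$$
\end{lemma}

\emph{Proof.} We have $Da(q)=-\mathcal F^{-1}(q)H$, so $g=-H\omega$ and $g\cdot v=-\lambda\,\omega\cdot v=0$.

Write $A=(A',B^3)$ and $f_z=\sum_iz_if_i$ for $z\in\R^m$. Assumption~\ref{as} gives $\Psi(1)=0$, and hence $\int\tau\psi^\ell=-\bar\Psi$. The quadratic part of $E$ in $(A',B)$ is $\int Df_{A'+B\psi^\ell}\,f_{A'\tau+B\Psi}$. Its mixed term is $B[f_{\bar\Psi},f_{A'}]$. By~\eqref{mon},
$$
R_h=B[f_{\bar\Psi},f_{A'}](x)+O(|A'|^2+|A'|B^2+B^4).
$$
On the cusp, $A'_i=-hs(\lambda v_i+o(1))$ and $B=O((hs)^{1/2})$. Since $h\rho=(hs)^{3/2}$, we obtain~\eqref{exp}. \hfill$\square$

\medskip
Replacing $v$ by $-v$ reverses this $b$ and leaves $\mathcal Z$ unchanged. In this setting, the sign condition of Lemma~\ref{trap} therefore reduces to $g\cdot b\ne0$.

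\medskip
\emph{Proof of Theorem~\ref{t1}.}

\emph{Step 1.} We check Assumption~\ref{as}. The primitive of the profile $\psi$ is
$$
\Psi_1=\Lambda\Big(\frac{\sin2\pi K_1\tau}{2\pi K_1}+\frac{\phi_{K_2+K_1}+\phi_{K_2-K_1}}2\Big),\qquad\Psi_2=\Lambda\phi_{K_2}.
$$
Thus $\Psi(1)=0$ and $\bar\Psi_2=\Lambda/(2\pi K_2)\ne0$. Parity and orthogonality give
\begin{equation}\label{loop}
\begin{gathered}
\int\Psi_1\psi_2=\int\Psi_2\psi_1=\int\Psi_2^2\psi_1=0,\\
\int\Psi_1^2\psi_2=\frac{\Lambda^3}{16\pi^2K_1}\Big(\frac1{K_2+K_1}-\frac1{K_2-K_1}\Big)=-2.
\end{gathered}
\end{equation}
Hence $E(x,A_3e_3)=x-2A_3e_3$. Since $[f_1,f_2]=2(x_1+x_2)e_3$ and $[[f_1,f_2],f_1]=-2e_3$, Assumption~\ref{as} holds.

\emph{Step 2.} We compute $\mathcal Z$ for a family of placements. Let $\mu_1<\mu_2\le\lambda$ be the eigenvalues of $H$, so that $\lambda>0$. Move $q$ to $(q_1,0,0)$ with $q_1>0$, and move a unit eigenvector $v$ for $\lambda$ to $e_1=f_1(q)$. In Lemma~\ref{corank}, $\omega$ is a nonzero multiple of $(0,-q_1^2,1)$, and $b=2\lambda q_1\bar\Psi_2e_3$. So $g\cdot b$ is a nonzero multiple of $H_{33}-q_1^2H_{23}$.

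The line $\Sigma$ is spanned by $y=H^{-1}(0,1,q_1^2)^T$, whose second coordinate is $(H_{33}-q_1^2H_{23})/(\mu_1\mu_2)$. The second coordinate of $\mathcal Zy$ equals that of $Hy$, which is $1$. Whenever $g\cdot b\ne0$, we thus have
$$
\mathcal Z=\frac{\mu_1\mu_2}{H_{33}-q_1^2H_{23}}.
$$

\emph{Step 3.} We choose the placement. Rotating about the $x_1$-axis through an angle $\theta$ from the principal axes gives
$$
H_{33}=\mu_1\sin^2\theta+\mu_2\cos^2\theta,\qquad H_{23}=(\mu_1-\mu_2)\sin\theta\cos\theta.
$$
Since $\mu_1\ne\mu_2$ and $\mu_2\ne0$, a small $\theta$ of the appropriate sign gives $H_{33}/H_{23}>0$. As $q_1^2$ tends to $H_{33}/H_{23}$ from the appropriate side, $\mathcal Z\to+\infty$. Fix $q_1$ with $\mathcal Z>3\lambda/2$. This placement does not depend on $\gamma$, $K_1$ or $K_2$, and Lemma~\ref{trap} provides the open set.

Finally, $f_1=e_1$ along the $x_1$-axis. Under the additional hypothesis, $v$ is therefore straight, and Lemma~\ref{trap} gives the volume bound with $(\sigma-1)(n-1)=1$. \hfill$\square$

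\medskip
The upper bounds use the cone argument from the stable manifold theorem~\cite{Shub}, applied only above a given scale. Let $q\in\Lc$ be a nondegenerate critical point of index $k\ge1$. Write $d=d_s+d_u$ for the splitting along the positive and negative spectral subspaces of $H$. Let $\mu$ be the smallest modulus of a negative eigenvalue. Fix a closed ball $U\subset\Lc$ centered at $q$ on which $|D^2P-H|\le\mu/8$.

\begin{lemma}\label{cone}
Let $h|H|<1$, $\mathcal K\subset U$ and $\Delta\ge0$. Suppose that
$$
|R_h(x)-R_h(x')|\le\tfrac18\mu h|x-x'|\quad\text{for all }x,x'\in\mathcal K\text{ with }|x-x'|\ge\Delta.
$$
If the forward orbits of $x$ and $x'$ lie in $\mathcal K$, then $d=x-x'$ satisfies $|d_u|\le\max\{|d_s|,\Delta\}$.
\end{lemma}

\emph{Proof.} Suppose that $|d_u|>\max\{|d_s|,\Delta\}$. The difference $d^+$ of the images satisfies $|d^+-(I-hH)d|\le\mu h|d|/4\le\mu h|d_u|/2$. Hence
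$$
|d_u^+|\ge(1+\mu h/2)|d_u|>\max\{|d_s^+|,\Delta\}.
$$
By induction, the distance between the orbits grows geometrically. This is impossible in $U$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{t2}.}

\emph{Step 1.} We cover the set $\Gamma$ of points whose forward orbits lie in $U$. By Lemma~\ref{rem}(b), there is an $M\ge1$, independent of $h$, such that
\begin{equation}\label{scale}
|R_h(x)-R_h(x')|\le\tfrac18\mu h|x-x'|\quad\text{if }x,x'\in\Lc,\ |x-x'|\ge M\sqrt h.
\end{equation}
Cover the projection of $U$ onto the positive subspace by $O(h^{-(n-k)/2})$ sets of diameter at most $\sqrt h$. By Lemma~\ref{cone}, the part of $\Gamma$ above each of them has diameter at most $2M\sqrt h$.

\emph{Step 2.} We show that $\Be(q)$ enters $\Gamma$ in a bounded time, using the \L ojasiewicz length argument (cf.~\cite{AMA05}). An orbit converging to $q$ lies in the compact set $\{x\in\Lc:P\ge P(q)\}$. The only critical point there is nondegenerate, so $|\nabla P|^2\ge\vartheta(P-P(q))$ on this set for some $\vartheta>0$. For $p_j=P(x^j)-P(q)$, the inequalities~\eqref{desc} give
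$$
p_{j+1}\le(1-\vartheta h/2)p_j,\qquad\sqrt{p_j}-\sqrt{p_{j+1}}\ge\tfrac18\sqrt\vartheta\,|x^{j+1}-x^j|.
$$
Summation yields $|x^j-q|\le8\sqrt{p_j/\vartheta}\le Ce^{-\vartheta hj/4}$. Hence there is a $T_0$, independent of $h$, such that $\Phi_h^{j_0}(\Be(q))\subset\Gamma$ for $j_0=\lceil T_0/h\rceil$.

\emph{Step 3.} We pull the cover back. By~\eqref{scale},
$$
|\Phi_h(x)-\Phi_h(x')|\ge(1-Ch)|x-x'|\quad\text{if }x,x'\in\Lc,\ |x-x'|\ge M\sqrt h.
$$
For small $h$, we have $(1-Ch)^{j_0}\ge\vartheta_0$ with a constant $\vartheta_0>0$. By induction, points more than $2M\sqrt h/\vartheta_0$ apart remain more than $2M\sqrt h$ apart for $j_0$ steps. So $\Be(q)$ is covered by $O(h^{-(n-k)/2})$ sets of diameter $O(\sqrt h)$. This gives $\vol\Be(q)\le Ch^{k/2}$.

\emph{Step 4.} We prove sharpness for $k\ge2$. Let $n=k+1$ and
$$
\dot x_i=u_i\ \ (i\le k),\qquad\dot x_n=x_1^2u_2-x_2^2u_1,
$$
with $S_1=\{1,\dots,k\}$, $S_2=\emptyset$, $S_3=\{(1,2,1)\}$ and frequencies as in Theorem~\ref{t1}. Assumption~\ref{as} follows from~\eqref{loop}.

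Let $J_0$ be a symmetric negative definite tridiagonal matrix of order $k-1$ with nonzero subdiagonal entries. Let $e$ be the first basis vector of $\R^{k-1}$. The pair $(J_0,e^T)$ is observable. By pole placement, there is a $z$ such that all eigenvalues of $J_0+ze^T$ equal $1$. Take~\eqref{quad} with $q=e_1$ and
$$
H=\diag(\tfrac12,H'),\qquad(H')^{-1}=\begin{pmatrix}J_0&z\\z^T&-M_0\end{pmatrix},
$$
where $M_0$ is so large that $H'$ is negative definite. Then $q$ has index $k$, and $v=e_1$ is straight.

In Lemma~\ref{corank}, $\omega$ is a nonzero multiple of $e_n-e_2$, and $b$ is a nonzero multiple of $e_n$. Identify $v^\perp$ with $\R^k$. Then $y\in\Sigma$ means that $H'y=(\xi,e\cdot\xi)$ for some $\xi\in\R^{k-1}$. The first $k-1$ coordinates of this $y$ are $(J_0+ze^T)\xi$. They vanish only for $y=0$, so $b\notin\Sigma$, that is, $g\cdot b\ne0$. The first $k-1$ coordinates of $\mathcal Zy$ are $\xi$. Hence $\mathcal Z$ is similar to $(J_0+ze^T)^{-1}$, and its eigenvalues equal $1>\sigma\lambda=3/4$. Lemma~\ref{trap} gives $\vol\Be(q)\ge C^{-1}\varepsilon^{k/2}$.

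\emph{Step 5.} For $k=1$, take
$$
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=(1+x_1)(x_1u_2-x_2u_1),
$$
with the index sets and frequencies of Theorem~\ref{t1}. Here $[f_1,f_2]=(2+3x_1)e_3$ and $[[f_1,f_2],f_1]=-3e_3$. Along a closed planar loop, $x_3$ changes by $\oint(2x_1+\frac32x_1^2)\,dx_2$. So~\eqref{loop} again gives Assumption~\ref{as}.

Use~\eqref{quad} with $q=0$ and $H=\diag(1,1,-1)$. Near $q$, we have $a=(-x_1,-x_2,-x_3/3)$, and $\Phi_h$ multiplies $(x_1,x_2)$ by $1-h$. Every unit vector $v=(v_1,v_2,0)$ is straight, and the half-plane $\{sv+x_3e_3:s>0\}$ is locally invariant. Lemma~\ref{corank} gives $b=b_3e_3$ with $b_3=2(v_1\bar\Psi_2-v_2\bar\Psi_1)$. Fix a closed arc of directions $v$ on which $b_3>0$. For $Y=x_3/\rho(s)$, formula~\eqref{euler} reads
$$
Y^+=Y+h\big(\tfrac52Y-b_3(Y/3)^{1/3}+o(1)\big),
$$
uniformly on the arc. As in Step~3 of the proof of Lemma~\ref{trap}, there are $Y_0,\delta>0$, independent of $v$ and of small $h$, such that all points with $0<s<\delta$ and $|x_3|<Y_0h^{1/2}s^{3/2}$ belong to $\Be(q)$. As $v$ runs over the arc, these points fill a volume of order $\sqrt h$. \hfill$\square$

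\medskip
\emph{Proof of Theorem~\ref{t3}.} Let $q=0$ and $h|H|<1$. The set $S_2\cup S_3$ is nonempty because $m<n$. Condition~\eqref{gen} then forces the positive eigenvalues of $H$ to be simple, since every plane meets every hyperplane in a nonzero vector. So there are finitely many unit stable eigenvectors.

\emph{Step 1.} Let $x^j\to0$ with all $x^j\ne0$. We show, by the classical Poincar\'e--Perron argument, that $x^j/|x^j|$ tends to a stable eigenvector. For fixed $h$, Lemma~\ref{rem}(a) gives
$$
x^{j+1}=(I-hH)x^j+o(|x^j|)\quad\text{as }j\to\infty.
$$
Split the spectrum of $I-hH$ at a gap, into values at least $\alpha_1$ and values at most $\alpha_2$, where $\alpha_1>\alpha_2>0$. Let $X_j$ and $X_j'$ be the norms of the corresponding components of $x^j$. Then
$$
X_{j+1}\ge\alpha_1X_j-o(X_j+X_j'),\qquad X'_{j+1}\le\alpha_2X'_j+o(X_j+X_j').
$$
Fix $1<\alpha<\alpha_1/\alpha_2$ and $0<\vartheta_1<\vartheta_2$. For all large $j$ and all $\vartheta\in[\vartheta_1,\vartheta_2]$, the inequality $X_j\ge\vartheta X'_j$ implies $X_{j+1}\ge\alpha\vartheta X'_{j+1}$. So if $X_j/X_j'\ge\vartheta_1$ infinitely often, then eventually $X_j/X'_j\ge\vartheta_2$. It follows that $X_j/X_j'$ tends either to $0$ or to $\infty$.

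Applying this at every gap, we find that $x^j/|x^j|$ approaches the eigenspace of a single eigenvalue $\lambda$ of $H$. Then $x^{j+1}=(1-h\lambda)x^j+o(|x^j|)$. Convergence to zero forces $\lambda>0$. This eigenvalue is simple and $1-h\lambda>0$, so the direction converges.

\emph{Step 2.} For each unit stable eigenvector $v$, let $\mathcal K_v\subset U$ be the intersection of a narrow closed convex cone around the ray through $v$ with a small ball centered at $0$. By~\eqref{gen}, it can be chosen, independently of $h$, so that $|a_I|\ge\vartheta|a|$ on $\mathcal K_v$ for all $I\in S_2\cup S_3$ and some $\vartheta>0$. By Lemma~\ref{rem}(c) and convexity, $R_h$ is Lipschitz on $\mathcal K_v$ with constant $Ch^{4/3}$.

For small $h$, Lemma~\ref{cone} therefore applies with $\Delta=0$. The set $\Gamma_v$ of points whose forward orbits lie in $\mathcal K_v$ is contained in a Lipschitz graph of codimension $k$, so it is null. By Step~1,
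$$
\Be(q)\subset\bigcup_{j\ge0}\Phi_h^{-j}\Big(\{0\}\cup\bigcup_v\Gamma_v\Big),
$$
where preimages are taken in $\Lc$.

\emph{Step 3.} It remains to show that preimages of null sets are null. This is the usual last step in saddle avoidance, cf.~\cite{MB25}. Let
$$
\Omega=\{x\in{\rm int}\,D:\ P(x)<c,\ a_I(x)\ne0\text{ for all }I\in S_2\cup S_3\}.
$$
No $a_I$ vanishes identically, since $Da(q)$ is nonsingular. By analyticity, $\Lc\setminus\Omega$ is null. A relatively compact semianalytic set has finitely many connected components~\cite[Section~2]{BM88}, and this applies to $\Omega$.

The map $\Phi_h$ is analytic on $\Omega$. Choose one point in each component. By Lemma~\ref{rem}(c), $D\Phi_h\to I$ at these points as $h\to0$. For small $h$, the function $\det D\Phi_h$ is thus not identically zero on any component. So $\Phi_h$ is a local diffeomorphism outside a null set, and preimages of null sets are null. This proves that $\vol\Be(q)=0$.

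For the last assertion, recall that every orbit in $\Lc$ converges to one of finitely many critical points. Condition~\eqref{gen} is vacuous at a local maximum. Hence every basin other than that of $x^*$ is null. \hfill$\square$

\end{document}
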